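# The Exact Ambiguity of Noiseless Comparisons in Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Different reward functions can rank all trajectories of a Markov decision process in the same way. Skalse et al. (2023) characterised this kind of ambiguity for many data sources, but for noiseless rankings they obtained only bounds, and they left the exact answer open. We introduce a class of transformations, called piecewise rescalings, which preserve the ranking. In every finite environment and at every discount factor, we show that they account for all of the ambiguity of almost every reward function. They do so for every reward function when $\gamma^n\ge 1/2$, where $n$ is the size of the largest strongly connected component. The compatible rewards then form a relatively open polyhedral cone. Some restriction is necessary: at $\gamma^n=1/100$, the compatible rewards need not even form a semialgebraic set. We also characterise the ambiguity of rankings of finite fragments for almost every reward.

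## 1 Introduction

Reward functions are often learnt by asking a person which of two behaviours is better (Christiano et al., 2017). In the simplest model of such data, the person always chooses the trajectory with the higher return. Unlimited data then reveals the order of all trajectories, and the learner cannot distinguish between rewards that induce the same order.

Skalse et al. (2023) describe the ambiguity of a data source by the reward transformations that leave it unchanged. Their catalogue is exact except in two entries, both concerning noiseless comparisons. For infinite trajectories, their Theorem 3.11 shows that the order is preserved by $k$-initial potential shaping, positive scaling, and changes to unreachable transitions. It does not exclude other invariances, and their Section 5.1 asks for an exact characterisation. For finite fragments, their Theorem 3.10 gives upper and lower bounds that do not match.

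The difficulty is that the attainable returns need not form an interval, and may be a Cantor set. Gaps between returns leave room to change the reward, whereas overlaps between the returns of different branches can reveal cardinal information. Both can occur in one environment.

We show that finitely many linear conditions capture these effects (Theorem 3.1). This holds for almost every reward at every discount factor, and for every reward when the discount factor is large enough. We place no assumption on the transition graph. We also show that no finite description covers all the remaining rewards (Theorem 3.2), and we treat fragments in Theorem 3.3. Section 4 gives consequences. For example, for almost every reward in a communicating environment, the existence of a single tie implies that the order determines the reward up to scaling and shaping.

### 1.1 Related Work

Exact results are known for preferences over lotteries of trajectories (Skalse et al., 2023, Theorem 3.12) and over stochastic policies (Skalse & Abate, 2023; 2024). They rely on convexity of the set of alternatives. We consider individual trajectories, where this is unavailable.

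Knox et al. (2024) give settings in which preferences based on the return of a segment fail to identify the reward. Marklund & Van Roy (2024) obtain uniqueness up to positive affine maps from ordinal comparisons, for undiscounted sums over arbitrary sequences of states and actions. Larian et al. (2026) describe the rewards compatible with all comparisons by one half-space for each ranked pair of trajectories. We give a finite description, allowing both discounting and arbitrary dynamics.

In decision theory, Kettering & Kochov (2021) study streams of discrete outcomes. For a sufficiently patient agent, they show that utility has convex range, and deduce that it is cardinally unique. This is the closest precedent for our large-discount result, whose proof uses the same idea. Their streams are unconstrained, as in an environment with one state. In general environments cardinal uniqueness can fail at every discount factor.

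Our methods come mostly from fractal geometry. Lemma C.1 adapts the principle that a sufficiently large self-similar subset of a regular curve is straight (Mattila, 1982; Moreira et al., 2024). The density-point argument in Lemma C.3 follows Peres et al. (2000). The quantities we call leads correspond to the neighbour maps of Bandt & Graf (1992), and to the gaps that Boker & Henzinger (2014) use for discounted-sum automata. The latter work also contains the finiteness idea behind Theorem 3.1(3).

### 1.2 Preliminaries

An *environment* is a finite Markov decision process (MDP) without its reward function. It includes a discount factor $\gamma\in(0,1)$. We view it as a directed multigraph whose edges are the transitions $(s,a,s')$ of positive probability. A state is *initial* if it has positive initial probability. Except when discussing the order of fragments, we delete all unreachable states and transitions, since their rewards may be changed freely. *Component* means strongly connected component, and $n$ is the largest number of states in a component.

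Terminal states, if there are any, are absorbing and have reward zero. We merge them into one state $\bot$ with one loop, which changes no return. This loop is *pinned* to reward zero, and the other transitions are *free*. The reward space is $\mathcal R=\mathbb R^E$, where $E$ is the set of free transitions. "Almost every" refers to Lebesgue measure on $\mathcal R$, with the environment fixed.

A *trajectory* is an infinite path $\xi=e_0e_1\cdots$, and a *fragment* is a finite path. The *return* is $G(\xi)=\sum_t\gamma^tR(e_t)$, and likewise for fragments. Hats denote quantities computed from a second reward $\hat R$. We write $\xi|_t$ for the first $t$ transitions of $\xi$, and $\sigma^t\xi$ for the remainder. The *cylinder* $[\zeta]$ is the set of trajectories extending $\zeta$. Cylinders are compact and $G$ is continuous in the product topology. The trajectories from $s$ form the set $\Xi_s$, and those that never leave the component of $s$ form $\Omega_s$.

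Our object of study is

$$\mathcal C(R)=\{\hat R:\ G(\xi)\le G(\xi')\iff \hat G(\xi)\le \hat G(\xi')\ \text{ for all initial trajectories }\xi,\xi'\}.$$

These sets form the invariance partition of the order $\preceq^\xi_\star$ of Skalse et al. (2023).

A *shaping term* is a reward of the form $\gamma\Phi(s')-\Phi(s)$, with $\Phi(\bot)=0$ (Ng et al., 1999). It gives return $-\Phi(s)$ to every trajectory from $s$. It is *$k$-initial* if $\Phi=k$ on all initial states. Let $\mathcal N$ be the space of shaping terms that are $k$-initial for some $k$. We use two known facts.

**Fact 1** (Skalse et al., 2023, Lemma B.3). The function $\hat G-cG$ is constant on the initial trajectories if and only if $\hat R-cR\in\mathcal N$. In particular, it is constant on $\Xi_s$ if and only if $\hat R-cR$ is a shaping term on the transitions reachable from $s$.

**Fact 2** (Puterman, 1994, Chapter 6, with transitions as actions). The maximum and minimum of $G$ on $\Xi_s$ are attained by *stationary* trajectories, which always leave a given state by the same transition. There are finitely many of these, and they are eventually periodic.

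## 2 Our Framework

We first reduce comparisons to a standard form, and then define the transformations that appear in our results.

### 2.1 Forks

A shared prefix has no effect on a comparison, so it is enough to study pairs of paths that differ immediately.

**Definition 2.1** (Fork). A *fork* of depth $N\in\{1,2,\dots,\infty\}$ is a pair $(\xi,\xi')$ of paths of length $N$ that either start at distinct initial states, or start at the same state with distinct transitions. Its *position* at time $t$ is the pair of states $(s_t,s'_t)$, and its *lead* is

$$\ell_t=\gamma^{-t}\bigl(G(\xi|_t)-G(\xi'|_t)\bigr).$$

A *repetition* is a pair of finite times $1\le i<j\le N$ with the same position and the same lead.

For an infinite fork, put $\Delta=G(\xi)-G(\xi')$, and call the fork *tied* if $\Delta=0$. Then

$$\ell_{t+1}=\frac{\ell_t+R(e_t)-R(e'_t)}{\gamma},\qquad \Delta=\gamma^t\bigl(\ell_t+G(\sigma^t\xi)-G(\sigma^t\xi')\bigr).\tag{1}$$

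Thus an infinite fork is tied exactly when its leads are bounded.

**Definition 2.2** (Types of Fork). Given $R$, a finite fork $(\zeta,\zeta')$ is *separated* if all returns in one of $[\zeta]$, $[\zeta']$ are strictly below all returns in the other. It is *periodic* if it is not separated and has a repetition. Otherwise it is *overlapping*.

By Fact 2, the type of a fork can be read from finitely many returns.

### 2.2 Reward Transformations

**Definition 2.3** (Piecewise Rescaling). Let $N$ be finite, and classify the forks of depth $N$ using $R$. A reward $\hat R$ is a *depth-$N$ piecewise rescaling* of $R$ if each such fork $(\zeta,\zeta')$ satisfies the condition for its type:

- **(S)** If it is separated, every trajectory in the lower cylinder has a smaller $\hat G$-value than every trajectory in the upper cylinder.
- **(P)** If it is periodic, then $\hat\ell_i=\hat\ell_j$ for each of its repetitions $(i,j)$.
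- **(O)** If it is overlapping, then $\hat G=cG+b$ on $[\zeta]\cup[\zeta']$, for some $c>0$ and $b\in\mathbb R$.

By Fact 1, condition (O) says that $\hat R$ is obtained by one scaling and a shaping on everything reachable from the two end states, with one further equation to align the two cylinders. Different forks may use different constants. For example, two disconnected regions whose returns lie far apart can be rescaled separately.

A *relatively open polyhedral cone* is a set defined by finitely many homogeneous linear equations and strict homogeneous linear inequalities.

**Proposition 2.4.** *For every $R$ and $N$, the depth-$N$ piecewise rescalings of $R$ form a relatively open polyhedral cone contained in $\mathcal C(R)$.*

## 3 Invariances of Noiseless Comparisons

This section states our main results. Appendix A summarises them, and Appendices B and C give the proofs.

### 3.1 Invariances of the Order of Trajectories

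**Theorem 3.1.** *Given any environment, the following conclusion holds*

1. *for almost every $R$, whatever the value of $\gamma$;*
2. *for every $R$, if $\gamma^n\ge1/2$;*
3. *for every rational-valued $R$, if $1/\gamma$ is an integer.*

*There is an $N_0$, depending on $R$, such that for all $N\ge N_0$ the class $\mathcal C(R)$ is exactly the set of depth-$N$ piecewise rescalings of $R$. In particular, $\mathcal C(R)$ is a relatively open polyhedral cone.*

In the language of Skalse et al. (2023), the noiseless order then determines $R$ up to piecewise rescaling and a mask of unreachable transitions.

To illustrate, take one state with three loops of rewards $0,r,1$, and let $\gamma=1/4$. The returns in the three depth-one cylinders span the intervals $[0,\frac13]$, $[r,r+\frac13]$ and $[1,\frac43]$. For $\frac13<r<\frac23$ all forks are separated, so every such $r$ gives the same order. At $r=\frac13$, the reward sequences $r,0,0,\dots$ and $0,1,1,\dots$ tie. This creates a periodic fork, and (P) fixes $r$.

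It is natural to ask whether a more elaborate finite description could cover every reward at every discount factor. It cannot. Recall that a set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients.

**Theorem 3.2.** *For every $n\ge1$ there is an MDP whose largest component has $n$ states, with $\gamma^n=1/100$, for which $\mathcal C(R)$ is not semialgebraic.*

The exceptional set in Theorem 3.1(1) therefore cannot be removed, and the hypothesis of Theorem 3.1(2) is optimal up to the value of the constant.

### 3.2 Invariances of the Order of Fragments

The order $\preceq^\zeta_\star$ compares possible fragments of any length, starting anywhere. To represent it, we use the *stopping graph*. This keeps all states and possible transitions, and treats every state as initial. It contains $\bot$, which is added if necessary, and a new *stop* transition from each other state to $\bot$, pinned to reward zero. A trajectory *stops* if it reaches $\bot$. Comparing fragments is equivalent to comparing trajectories that stop.

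**Theorem 3.3.** *Given any environment, for almost every $R$ and all sufficiently large $N$, a reward $\hat R$ induces the same order of fragments as $R$ if and only if, in the stopping graph,*

- *every separated fork of depth $N$ satisfies (S) for the trajectories that stop, and*
- *every other fork of depth $N$ satisfies the affine relation in (O).*

*The set of such $\hat R$ lies between a relatively open polyhedral cone and its closure.*

## 4 Additional Results

We next ask when the ambiguity reduces to scaling and shaping. Proofs are in Appendix D. For a component, let $\rho$ be the spectral radius of the matrix that counts the transitions between each pair of its states.

### 4.1 Communicating Environments

An environment is *communicating* if it has no terminal state and every state is reachable from every other.

**Theorem 4.1.** *In a communicating environment:*

1. *For almost every $R$, if no two distinct initial trajectories have equal return, then $\mathcal C(R)$ is open in $\mathcal R$. If some two do, then every member of $\mathcal C(R)$ arises from $R$ by positive scaling and potential shaping.*
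2. *If $\gamma\rho\ge1$, then every $R$ has such a tie. Moreover, the order of fragments determines almost every $R$ up to positive scaling on the possible transitions.*
3. *If $\gamma^n\ge1/2$, then for every $R$, every member of $\mathcal C(R)$ arises from $R$ by positive scaling and potential shaping.*

With action set $\mathcal A$, a communicating environment has $\rho\ge|\mathcal A|$. Hence, once $\gamma\ge1/|\mathcal A|$, noiseless comparisons determine the ordering of all policies for almost every reward, even under stochastic dynamics.

### 4.2 Consequences for the Reward Learning Lattice

Call the bound of Skalse et al. (2023, Theorem 3.11) *tight at $R$* if $\mathcal C(R)=\{cR+H:c>0,\ H\in\mathcal N\}$. Comparing trajectories is then as informative as comparing lotteries. This is automatic if $\dim(\mathcal R/\mathcal N)\le1$.

**Theorem 4.2.** *Suppose $\dim(\mathcal R/\mathcal N)\ge2$. The bound is tight at almost every reward if and only if there is exactly one initial state, and the first state reached from it with two or more outgoing transitions lies in a component with $\gamma\rho\ge1$. Otherwise it fails to be tight on a nonempty open set.*

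One arrow in the lattice of Skalse et al. (2023, Figure 3) also needs correcting: the order of fragments does not always determine the order of trajectories. In the example of Section 3.1, compare $r=\frac13$ with $r=\frac12$. Distinct rewards differ by at least $\frac13$, while the later terms of two finite sequences contribute strictly less than $\frac13$. Both values therefore order fragments lexicographically, after padding with zeros. However, only $r=\frac13$ produces a tie between distinct infinite trajectories.

## 5 Discussion

### 5.1 Limitations and Future Work

We do not describe the classes of the exceptional rewards at small discount factors, beyond showing that they may have no finite description. Our almost-everywhere results concern the full space of transition rewards. A structured family, such as sparse rewards, may have measure zero, in which case only the results for every reward or every rational reward apply. We also give no bound on $N_0$. Such a bound would be a first step towards guarantees for finite data.

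### 5.2 Conclusion and Implications

Under the conditions of Theorem 3.1, a noiseless ranking constrains the reward in three ways. Gaps between returns give strict inequalities, periodic ties give linear equations, and the remaining overlaps fix the reward downstream up to scaling and shaping. In communicating environments with $\gamma\ge1/|\mathcal A|$, the last case is typical, so recovering cardinal information does not require a model of the labeller's noise.

## A Directory of Results

| Order | Setting | Result | Proof |
|---|---|---|---|
| Trajectories | Every $\gamma$, almost every $R$ | Exact invariances, Theorem 3.1(1) | §C.2 |
| Trajectories | $\gamma^n\ge1/2$, every $R$ | Exact invariances, Theorem 3.1(2) | §C.3 |
| Trajectories | Integer $1/\gamma$, rational $R$ | Exact invariances, Theorem 3.1(3) | §C.3 |
| Trajectories | $\gamma^n=1/100$, some MDP | No semialgebraic description, Theorem 3.2 | §C.4 |
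| Fragments | Every $\gamma$, almost every $R$ | Exact invariances, Theorem 3.3 | §C.5 |
| Both | Communicating environments | Scaling and shaping, Theorem 4.1 | §D |
| Trajectories | Every environment | Tightness of the earlier bound, Theorem 4.2 | §D |

## B Properties of Forks and Piecewise Rescalings

**Lemma B.1.** *We have $\hat R\in\mathcal C(R)$ if and only if $\Delta$ and $\hat\Delta$ have the same sign (negative, zero or positive) on every infinite fork. In that case $G$ and $\hat G$ induce the same order on each $\Xi_s$.*

*Proof.* Two distinct initial trajectories either form a fork or become one when their common prefix is removed. Conversely, two trajectories from $s$ become initial when a fragment from an initial state to $s$ is prepended. Each operation multiplies both differences of returns by the same positive number. ∎

*Proof of Proposition 2.4.* There are finitely many forks of depth $N$. By Fact 2, condition (S) amounts to finitely many strict linear inequalities in $\hat R$, one for each pair of stationary continuations. Condition (P) is linear. For (O), let $U=[\zeta]\cup[\zeta']$. If $G$ is constant on $U$, then (O) says that $\hat G$ is constant there, which defines a subspace. Otherwise the rewards with $\hat G|_U\in\operatorname{span}(G|_U,1)$ form a subspace on which $c$ is a linear functional, and $c>0$ is one strict inequality. The set is therefore a relatively open polyhedral cone.

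Now let $\hat R$ be a depth-$N$ piecewise rescaling, and take an infinite fork. If its depth-$N$ prefix is separated or overlapping, then (S) or (O) shows that $\Delta$ and $\hat\Delta$ have the same sign.

If the prefix is periodic, choose a repetition $(i,j)$ in it, and delete transitions $i,\dots,j-1$ from both trajectories. The result is a fork, because the positions at $i$ and $j$ agree and $i\ge1$. By (1) and (P), the deletion multiplies both $\Delta$ and $\hat\Delta$ by $\gamma^{i-j}\ge\gamma^{-1}$. Repeat this while the depth-$N$ prefix is periodic. If the process ends, the signs agree. If it does not, then $\Delta=\hat\Delta=0$, since differences of returns are uniformly bounded. Lemma B.1 completes the proof. ∎

## C Proofs for Section 3 Results

Sections C.1 and C.2 apply both to the graph of the environment and to its stopping graph. We write $\dim_H$ for Hausdorff dimension.

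### C.1 Two Supporting Lemmas

We state the first lemma for a general graph, since we also apply it to a graph of pairs of states.

**Lemma C.1.** *Take a finite directed multigraph in which every vertex has an outgoing edge, and let $g,\hat g$ be the $\gamma$-discounted returns of two edge weightings. Suppose that $\dim_H g(\Omega_s)=1$, and that $g(\xi)<g(\xi')$ implies $\hat g(\xi)<\hat g(\xi')$ on $\Xi_s$. Then $\hat g=cg+b$ on $\Xi_s$, for some $c>0$ and $b\in\mathbb R$.*

*Proof.* Put $f=g+\hat g$. On $\Xi_s$ we have $|g(\xi)-g(\xi')|\le|f(\xi)-f(\xi')|$. Hence $g=F\circ f$ there for a 1-Lipschitz function $F$, which we extend to a 1-Lipschitz function on $\mathbb R$. The bounded set $Y=f(\Omega_s)$ has dimension one, since $F(Y)$ does.

For each integer $k\ge2$ there is an interval $[a_k,a_k+l_k]$, with $0<l_k\le1$, all of whose $k$ equal closed parts meet $Y$. Otherwise repeated subdivision would cover $Y$ by $O((k-1)^j)$ intervals of length $k^{-j}$ for every $j$, giving $\dim_HY<1$.

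The functions

$$F_k(z)=\frac{F(a_k+l_kz)-F(a_k)}{l_k},\qquad z\in[0,1],$$

are 1-Lipschitz and vanish at zero. A subsequence converges uniformly to a Lipschitz function $F_\infty$. Fix $z_0\in(0,1)$ at which $F_\infty$ is differentiable, and put $\kappa=F_\infty'(z_0)$.

Let $\varepsilon>0$. Choose $\delta>0$ such that $[z_0-2\delta,z_0+2\delta]\subseteq[0,1]$ and $F_\infty(z)-\kappa z$ has oscillation less than $\varepsilon\delta$ on this interval. For a large $k$ in the subsequence, the same holds for $F_k$, and $1/k\le\delta$. Put $h=\delta l_k<1$. Some $y\in Y$ lies within $h$ of $a_k+l_kz_0$, and so

$$F(z)-\kappa z\ \text{ has oscillation at most }\varepsilon h\text{ on }[y-h,y+h].\tag{2}$$

Write $y=f(\xi)$ with $\xi\in\Omega_s$. Let $B\ge1$ bound the difference between any two values of $f$, and let $v$ be the number of vertices. Take the least $t$ with $B\gamma^t\le h$, so that $\gamma^t>\gamma h/B$. Since $\xi$ stays in the component of $s$, we can extend $\xi|_t$ to a closed walk $\zeta$ of length at most $t+v$. For every $\eta\in\Xi_s$,

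$$|f(\zeta\eta)-y|\le h,\qquad (g-\kappa f)(\zeta\eta)=(g-\kappa f)(\zeta)+\gamma^{|\zeta|}(g-\kappa f)(\eta).$$

By (2), the oscillation of $g-\kappa f$ on $\Xi_s$ is at most $\varepsilon h\gamma^{-t-v}\le\varepsilon B\gamma^{-v-1}$.

As $\varepsilon$ was arbitrary, $g-\kappa(g+\hat g)$ is constant on $\Xi_s$. The function $g$ is not constant, so $\kappa\ne0$ and $\hat g$ is an affine function of $g$. The order hypothesis makes its slope positive. ∎

Given $R$, call a finite fork $(\zeta,\zeta')$ *locked* if for every $\hat R\in\mathcal C(R)$ there are $c>0$ and $b$ with $\hat G=cG+b$ on $[\zeta]\cup[\zeta']$.

**Lemma C.2.** *Suppose every tied fork has a finite prefix that is locked or has a repetition. Then the conclusion of Theorem 3.1 holds for $R$. If every tied fork has a locked prefix, then all finite forks of sufficiently large depth are separated or locked.*

*Proof.* Being separated, being locked and having a repetition are each inherited by extensions. The finite forks with none of these properties therefore form a finitely branching forest with finitely many roots. It has no infinite branch: an untied fork has a separated prefix by continuity of $G$, and tied forks are covered by the hypothesis. By König's lemma the forest is finite. The same argument without repetitions proves the second assertion.

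Let $N$ exceed every depth in the forest, and let $\hat R\in\mathcal C(R)$. Overlapping forks of depth $N$ are locked, which gives (O). Lemma B.1 gives (S).

For (P), take a repetition $(i,j)$. Form an infinite fork by following the given one to time $j$ and then repeating transitions $i,\dots,j-1$ forever. By (1) its leads are eventually periodic, so it is tied under $R$, and hence under $\hat R$. Its tails at times $i$ and $j$ are identical. The second identity in (1), applied to $\hat R$, gives $\hat\ell_i=\hat\ell_j$.

The reverse inclusion is Proposition 2.4. ∎

### C.2 Proof of Theorem 3.1 for Almost Every Reward

The *occupancy* of a path is the vector $m\in\mathbb R^E$ with $m_e=\sum_{t:e_t=e}\gamma^t$. Thus $G=R\cdot m$.

The *pair graph* has positions $p=(s,s')$ as vertices and pairs of transitions as edges. With weights $R(e)-R(e')$, its return is $g(\eta,\eta')=G(\eta)-G(\eta')$. Define $\Omega_p$ in this graph, and let

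$$D_p=\{m(\eta)-m(\eta'):(\eta,\eta')\in\Omega_p\}.$$

This set is compact and independent of $R$, and $g(\Omega_p)=R\cdot D_p$. Let $\Lambda_p(R)$ be the set of final leads of all finite forks that end at $p$.

We use the projection theorem of Marstrand (1954) and Mattila (1975): if $D\subseteq\mathbb R^E$ is Borel, then $\dim_H(R\cdot D)=\min(1,\dim_HD)$ for almost every $R$.

**Lemma C.3.** *Almost every $R$ has the following properties.*

- **(G1)** *Eventually periodic trajectories with different occupancies have different returns.*
- **(G2)** *If a tied fork $(\xi,\xi')$ has $m(\xi)\ne m(\xi')$ and visits $p$ infinitely often, then $\Lambda_p(R)$ is dense in $\mathbb R$.*
- **(G3)** *For every such $p$, we have $\dim_H(R\cdot D_p)=1$.*

*Proof.* Property (G1) excludes countably many hyperplanes.

For (G2), fix $p$ and a bounded open interval $I$ with rational endpoints. Let $Z=\{R:\Lambda_p(R)\cap I=\emptyset\}$. This set is closed, because each lead is linear in the reward. Suppose $R\in Z$ has a tied fork as in (G2), and put $d_t=m(\xi|_t)-m(\xi'|_t)$. These vectors converge to a nonzero limit. At each large time $t$ when the fork visits $p$, the slab

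$$\{\tilde R:\gamma^{-t}\tilde R\cdot d_t\in I\}$$

is disjoint from $Z$. Its width is $|I|r_t$, where $r_t=\gamma^t/\|d_t\|\to0$. The leads $\gamma^{-t}R\cdot d_t$ are bounded, so its central hyperplane is within $O(r_t)$ of $R$. Hence, for some constant $K$ and infinitely many $t$, the ball of radius $Kr_t$ about $R$ contains an open ball of radius $|I|r_t/2$ that misses $Z$. So $R$ is not a density point of $Z$. By the Lebesgue density theorem, such points of $Z$ lie in a null set. There are countably many pairs $(p,I)$, which proves (G2).

For (G3), fix $p$. If $\dim_HD_p\ge1$, apply the projection theorem. If $\dim_HD_p<1$, we show that almost no reward has a tied fork of the stated kind.

When a fork visits $p$ infinitely often, its tail from any visit lies in $\Omega_p$. Thus $m(\xi)-m(\xi')\in d_t+\gamma^tD_p$ for some $t$. All these differences lie in a countable union $W$ of scaled translates of $D_p$, which is independent of $R$ and has one-dimensional Hausdorff measure zero. Given $\varepsilon>0$, cover $\{d\in W:\|d\|\ge\varepsilon\}$ by balls with centres $a_i$ in this set and radii $\delta_i$ of arbitrarily small sum. A reward of norm at most one that is orthogonal to a point of the $i$th ball satisfies $|R\cdot a_i|\le\delta_i$. It therefore lies in a slab of width at most $2\delta_i/\varepsilon$. Summing over $i$, such rewards form a null set. Letting $\varepsilon$ tend to zero and rescaling, almost no reward is orthogonal to a nonzero point of $W$. ∎

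Call $R$ *generic* if it satisfies (G1)–(G3). Distinct trajectories can have the same occupancy, and they then tie under every reward. The next lemma deals with this case.

**Lemma C.4.** *Let $(\xi,\xi')$ be an infinite fork with $m(\xi)=m(\xi')\ne0$. Then both trajectories start at the same state $s$. If $R$ satisfies (G1), then $G(\Omega_s)$ contains an interval of positive length.*

*Proof.* Let $m$ be the common occupancy. Pinned transitions lead to $\bot$, so both trajectories begin with free transitions. For a state $z\ne\bot$, counting the visits of $\xi$ gives

$$\sum_{e\in E\text{ leaving }z}m_e-\gamma\sum_{e\in E\text{ entering }z}m_e=\mathbf 1[z=s_0]-\gamma^T\mathbf 1[z=s_T].$$

Here $T\ge1$ is the time at which $\xi$ takes a stop transition, and the last term is absent if it takes none. The expression is positive only for $z=s_0$. The same holds for $\xi'$, so the starting states agree. Call this state $s$.

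Let $e\ne e'$ be the two first transitions. Let $a,a'$ be the lengths of the shortest closed walks beginning with $e,e'$, taken to be infinite if no such walk exists. Set $\gamma^\infty=0$. List the visits of $\xi$ to $s$ as $0=t_1<t_2<\cdots$, ending with $\infty$ if they are finite in number. Then

$$1=\sum_k(\gamma^{t_k}-\gamma^{t_{k+1}})\ge m_e(1-\gamma^a)+m_{e'}(1-\gamma^{a'}),$$

because a visit followed by $e$ has $t_{k+1}-t_k\ge a$, and similarly for $e'$. Now $m_e\ge1$ since $\xi$ begins with $e$, and $m_{e'}\ge1$ since $\xi'$ begins with $e'$. Hence $\gamma^a+\gamma^{a'}\ge1$. In particular, both lengths are finite.

Let $\zeta,\zeta'$ be the corresponding shortest closed walks. The walk $\zeta$ does not revisit $s$ before its end, so it does not use $e'$. By (G1), the returns $G(\zeta^\infty)$ and $G(\zeta'^\infty)$ differ. Let $J$ be the closed interval between them. The maps

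$$z\mapsto G(\zeta)+\gamma^az,\qquad z\mapsto G(\zeta')+\gamma^{a'}z$$

fix opposite endpoints of $J$, and their ratios sum to at least one. Their images of $J$ therefore cover $J$. Iterating, every point of $J$ is the return of an infinite concatenation of $\zeta$ and $\zeta'$. ∎

**Proposition C.5.** *If $R$ is generic, every tied fork has a locked prefix.*

*Proof.* Let $(\xi,\xi')$ be tied, and let $\hat R\in\mathcal C(R)$.

If $m(\xi)=m(\xi')=0$, both first transitions are pinned. All returns in the depth-one cylinders then vanish under every reward, so the depth-one prefix is locked.

If $m(\xi)=m(\xi')\ne0$, Lemmas B.1, C.4 and C.1 give $\hat G=cG+b$ with $c>0$ on $\Xi_s$. This set contains both depth-one cylinders.

Suppose finally that the occupancies differ. Choose a position $p=(s,s')$ that is visited infinitely often, and a time $t\ge1$ at which it is visited. Let $\pi_1,\pi_2$ be infinite paths from $p$ in the pair graph, with $g(\pi_1)<g(\pi_2)$. By (G2), some finite fork ends at $p$ with a lead $\ell$ satisfying

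$$\ell+g(\pi_1)<0<\ell+g(\pi_2).$$

Continue this fork by $\pi_1$ and by $\pi_2$. Lemma B.1 and (1) give $\hat\ell+\hat g(\pi_1)<0<\hat\ell+\hat g(\pi_2)$. Thus $\hat g(\pi_1)<\hat g(\pi_2)$.

Together with (G3), this allows us to apply Lemma C.1 to the pair graph. We obtain $c>0$ such that $\hat g-cg$ is constant on $\Xi_s\times\Xi_{s'}$. Varying one coordinate at a time shows that $\hat G-cG$ is constant on $\Xi_s$ and on $\Xi_{s'}$. It is therefore constant on each of $[\xi|_t]$ and $[\xi'|_t]$. The two constants agree, because $\xi$ and $\xi'$ tie under both rewards. Since $t$ does not depend on $\hat R$, the depth-$t$ prefix is locked. ∎

Theorem 3.1(1) follows from Lemma C.3, Proposition C.5 and Lemma C.2.

### C.3 Proof of the Remaining Cases of Theorem 3.1

**Lemma C.6.** *If $\gamma^n\ge1/2$ and $\Omega_s\ne\emptyset$, then $G(\Omega_s)$ is a compact interval, possibly a point.*

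*Proof.* Consider only the states and transitions inside the component of $s$. For each such state $z$, let $V^-(z)$ and $V^+(z)$ be the minimum and maximum of $G$ on $\Omega_z$, and put $J_z=[V^-(z),V^+(z)]$. For a transition $e$ from $z$ to $z'$, define

$$A(e)=V^+(z)-R(e)-\gamma V^+(z')\ge0.$$

Let $e^*$ attain the maximum value $A^*$. Telescoping gives $G(\xi)=V^+(z)-\sum_t\gamma^tA(e_t)$ on $\Omega_z$. From any $z$, some trajectory takes $e^*$ by time $n-1$, and then again at least once every $n$ steps. Hence

$$\gamma\bigl(V^+(z)-V^-(z)\bigr)\ge A^*\frac{\gamma^n}{1-\gamma^n}\ge A^*.$$

For $e$ from $z$ to $z'$, the interval $R(e)+\gamma J_{z'}$ thus has length at least $A^*$, and its right endpoint is $V^+(z)-A(e)$. It contains $V^+(z)-A^*$. The union of these intervals over all $e$ leaving $z$ is therefore an interval, and by the Bellman equations it is $J_z$. Iterating this identity expresses each point of $J_s$ as the return of a trajectory in $\Omega_s$. ∎

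*Proof of Theorem 3.1(2).* We verify the hypothesis of Lemma C.2. Let $(\xi,\xi')$ be tied. Each trajectory eventually stays in one component, so there is a $t_0\ge1$ with $\sigma^t\xi\in\Omega_{s_t}$ and $\sigma^t\xi'\in\Omega_{s'_t}$ for all $t\ge t_0$.

Suppose first that, for every $t\ge t_0$, the two tail returns are endpoints of $J_{s_t}$ and $J_{s'_t}$ respectively. By (1), $\ell_t=G(\sigma^t\xi')-G(\sigma^t\xi)$ then takes finitely many values. So the fork has a repetition.

Otherwise, after exchanging the trajectories if necessary, $G(\sigma^t\xi)$ is an interior point of $J_{s_t}$ for some $t\ge t_0$. By Lemma C.6, the set $G([\xi|_t])$ contains a neighbourhood of $G(\xi)=G(\xi')$. Choose $N\ge t$ with $G([\xi'|_N])\subseteq G([\xi|_t])$.

Let $\hat R\in\mathcal C(R)$. Lemma C.1 at $s_t$ gives $c>0$ and $b$ with $\hat G=cG+b$ on $[\xi|_t]$. Each $\eta'\in[\xi'|_N]$ forms a tied fork with some $\eta\in[\xi|_t]$. By Lemma B.1,

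$$\hat G(\eta')=\hat G(\eta)=cG(\eta)+b=cG(\eta')+b.$$

The depth-$N$ prefix is therefore locked. ∎

*Proof of Theorem 3.1(3).* Let $q$ be a common denominator of the rewards. By (1), all leads lie in $q^{-1}\mathbb Z$. A tied fork has bounded leads, and so has a repetition. Apply Lemma C.2. ∎

### C.4 Proof of Theorem 3.2

We first treat $n=1$, with $\gamma=1/100$. We construct rewards that depend affinely on a point of the box

$$Q=\{(u,w):|u-4|<0.1,\ |w-5|<0.1\}.$$

It suffices to find one such reward whose class meets this family in a set that is not semialgebraic.

**The construction.** In sequences, superscripts denote repetition, and indices start at zero. Let

$$\theta=0\,1\,0^2\,1\,0^3\,1\cdots,$$

and let $k_j$ be the index at which the run $0^j$ begins. Let $\omega$ be the concatenation of the words $0^{k_j+1}\,5^j\,u$ for $j=1,2,\dots$. Put $x=\sum_t\gamma^t\omega_t$ and $y=\sum_t\gamma^t\theta_t$. Note that $x$ is affine in $u$.

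The states are $\mathsf a,\mathsf b,\mathsf c,\bot$, of which $\mathsf a$ and $\mathsf c$ are initial. The transitions are deterministic:

| State | Rewards of loops | Exit leads to | Reward of exit |
|---|---|---|---|
| $\mathsf a$ | $0,\ u,\ 5$ | $\mathsf b$ | $10$ |
| $\mathsf b$ | $0,\ 1$ | $\bot$ | $w$ |
| $\mathsf c$ | $(1-\gamma)x$ | $\bot$ | $x+10+\gamma y$ |

To give all states the same action set, duplicate transitions together with their rewards.

**The comparisons.** We write each return as $\sum_t\gamma^td_t$ for a sequence of *digits*. For a trajectory from $\mathsf a$, the digits are its rewards. The trajectory that stays at $\mathsf c$ has return $x$ and digits $\omega$. The one that leaves $\mathsf c$ at time $i$ has return $x+\gamma^i(10+\gamma y)$ and digits

$$d_t=\omega_t\ \ (t<i),\qquad d_i=\omega_i+10,\qquad d_t=\omega_t+\theta_{t-i-1}\ \ (t>i).$$

We regard digits as functions of $(u,w)$. They all take values in $[0,15]$, and $15\gamma/(1-\gamma)<1/2$. So a comparison has the same outcome throughout $Q$ if the two digit sequences are identical, or if their first differing digits stay at least $1/2$ apart. This covers any two trajectories from $\mathsf a$. It also covers any trajectory from $\mathsf a$ compared with the one that stays at $\mathsf c$. The order among trajectories from $\mathsf c$ is fixed as well, by the formula for their returns.

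It remains to compare a trajectory from $\mathsf a$ with the one that leaves $\mathsf c$ at time $i$. The digits up to time $i$ decide the comparison unless $\omega_i=0$ and the first trajectory follows $\omega$ before time $i$ and then exits to $\mathsf b$. In that case, let $T>i$ be the start of the next block $5^ju$ of $\omega$, and put $k=T-i-1\in\{0,\dots,k_j\}$. The digits up to time $T$ decide the comparison unless the first trajectory next takes the loops $\theta_0,\dots,\theta_{k-1}$ and exits at time $T$.

In this last case, the return from $\mathsf c$ minus the return from $\mathsf a$ is

$$\gamma^T\bigl(\alpha_j(u)+\beta_k-w\bigr),\qquad\text{where }\ \alpha_j(u)=\sum_{t\ge0}\gamma^t\omega_{T+t},\quad\beta_k=\sum_{t\ge0}\gamma^t\theta_{k+t}.\tag{3}$$

Every pair with $j\ge1$ and $0\le k\le k_j$ occurs. On $Q$, the order is therefore equivalent to the list of signs of the quantities (3).

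**The class.** Among $k\le k_j$, the value $\beta_k$ is least at $k=k_j$, since that tail of $\theta$ begins with strictly the most zeros. Put $w_*=5/(1-\gamma)$ and $u_*=w_*-1$, so that $(u_*,w_*)\in Q$. Summing the first block of each series gives

$$h_j(u):=\alpha_j(u)+\beta_{k_j}=w_*+\gamma^j(u-u_*)+\varepsilon_j(u),$$

$$\varepsilon_j(u)=\gamma^{j+k_{j+1}+2}\alpha_{j+1}(u)+\gamma^{j+1}\beta_{k_{j+1}}.$$

Each $h_j$ is affine. Also $\varepsilon_j>0$, and $\varepsilon_j=o(\gamma^j)$ uniformly on $Q$.

Let $R$ be the reward at $(u_*,w_*)$. All quantities (3) are positive there. Hence $\mathcal C(R)$ meets our family in

$$\{(u,w)\in Q:w<h_j(u)\text{ for all }j\ge1\}.\tag{4}$$

Let $h=\inf_jh_j$ on $(3.9,u_*)$. At each point of this interval, $h_j(u)<w_*$ for large $j$, so

$$w_*-\gamma(u_*-u)\le h(u)<w_*.$$

The graph of $h$ thus lies in $Q$, and is the upper boundary of (4) over this interval. Since $h_j\to w_*$ uniformly, $h$ is locally a minimum of finitely many of the $h_j$.

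If (4) were semialgebraic, then so would be $h$, and it would be differentiable on some interval $(u_1,u_*)$. Being locally piecewise affine, it would equal a single $h_j$ on that interval. This contradicts $h<w_*$, because $h_j(u_*)>w_*$.

**General $n$.** For each of $\mathsf a,\mathsf b,\mathsf c$, add a chain of $n-1$ new states leading to it with zero rewards. Redirect every original transition into that state to the start of its chain. The largest component now has $n$ states. With $\gamma^n=1/100$, all returns of initial trajectories are as before. ∎

### C.5 Proof of Theorem 3.3

Work in the stopping graph, and let $\mathcal C(R)$ refer to the order of all its trajectories. Take $R$ generic. By Proposition C.5 and Lemma C.2, every fork of sufficiently large depth $N$ is separated or locked.

The stated conditions are sufficient. Two distinct stopping trajectories become a fork of stopping trajectories when any common prefix is removed. The condition on its depth-$N$ prefix then preserves the sign of $\Delta$.

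Conversely, suppose $\hat R$ induces the same order of fragments. The condition on separated forks is immediate. Stopping trajectories are dense in every cylinder, so $\Delta\hat\Delta\ge0$ on every infinite fork.

We claim that $\Delta=0$ implies $\hat\Delta=0$. Otherwise, by symmetry, some fork $(\xi,\xi')$ has $\Delta=0<\hat\Delta$. For large $t$, we have $\hat\Delta>0$ throughout $[\xi|_t]\times[\xi'|_t]$, and hence $\Delta\ge0$ there. The minimum of $\Delta$ on this set is thus zero. By Fact 2, it is attained by two eventually periodic trajectories. By (G1) they have equal occupancies, so they also tie under $\hat R$. This contradicts $\hat\Delta>0$.

Lemma B.1 now gives $R+\lambda\hat R\in\mathcal C(R)$ for every $\lambda>0$. Take $\lambda=1$. On the union $U$ of the cylinders of a locked fork, $G+\hat G$ is an affine function of $G$, and therefore so is $\hat G$. If $G$ is constant on $U$, we may take the slope to be one. Otherwise $U$ contains two stopping trajectories with different returns, which forces a positive slope. This proves the affine relation in (O).

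Finally, $\hat R+R/\lambda\in\mathcal C(R)$ tends to $\hat R$ as $\lambda\to\infty$. The rewards with the same order of fragments thus lie between $\mathcal C(R)$ and its closure. By Lemma C.2, $\mathcal C(R)$ is a relatively open polyhedral cone. ∎

## D Proofs for Section 4 Results

**Lemma D.1.** *If a component has $\gamma\rho\ge1$, then every reward has a tied fork whose trajectories start at one state of that component and never leave the component.*

*Proof.* Let $M$ be the component's matrix of transition counts, and put $X_s=G(\Omega_s)$. These sets are compact, and nonempty since $\rho>0$. Each $X_s$ is the union of the sets $R(e)+\gamma X_{s'}$ over the transitions $e$ from $s$ to a state $s'$ of the component.

If there is no such tie, these unions are disjoint. For small $\varepsilon>0$, the $\varepsilon$-neighbourhoods of their pieces are disjoint too. Let $v_s>0$ be the Lebesgue measure of the $\varepsilon$-neighbourhood of $X_s$. The $\varepsilon$-neighbourhood of $R(e)+\gamma X_{s'}$ has strictly larger measure than its $\gamma\varepsilon$-neighbourhood, which has measure $\gamma v_{s'}$. Thus $v>\gamma Mv$ in every coordinate, and so $\gamma\rho<1$. ∎

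*Proof of Theorem 4.1.* (1) Two distinct initial trajectories tie exactly when some fork is tied. If none is, König's lemma shows that all forks of some depth are separated. As in Lemma C.2, $\mathcal C(R)$ is then defined by (S) alone, and is open. If some fork is tied and $R$ is generic, Proposition C.5 gives a locked prefix. For each $\hat R\in\mathcal C(R)$, the function $\hat G-cG$ is then constant on some $\Xi_s$, with $c>0$. Every transition is reachable from $s$, so Fact 1 applies.

(2) Lemma D.1 supplies the tie. This fork is also a fork of the stopping graph, and none of its prefixes is separated. By Theorem 3.3, for almost every $R$, any $\hat R$ with the same order of fragments makes $\hat G-cG$ constant on $\Xi_s$ in the stopping graph, for some $s\ne\bot$ and $c>0$. Stopping immediately shows that the constant is zero. So $\hat G=cG$ on all fragments from $s$. Comparing a fragment with its one-step extensions gives $\hat R=cR$ on every possible transition. Conversely, positive scaling preserves the order.

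(3) Here $\Omega_s=\Xi_s$, so $G(\Xi_s)$ is an interval by Lemma C.6. If it has positive length, apply Lemma C.1 and Fact 1. If it is a point, then $\hat G$ is also constant on $\Xi_s$, and Fact 1 applies with $c=1$. ∎

*Proof of Theorem 4.2.* With one initial state, a first branching state $s_*$ exists, since otherwise there would be only one initial trajectory and $\mathcal N=\mathcal R$. Let $C$ be its component.

Suppose $C$ has $\gamma\rho\ge1$ and $R$ is generic. Lemma D.1 and Proposition C.5 give a locked fork inside $C$. For each $\hat R\in\mathcal C(R)$, there is then a $c>0$ such that $\hat G-cG$ is constant on $\Xi_s$ for some $s\in C$. It is also constant on $\Xi_{s_*}$, since $s_*$ is reachable from $s$. All initial trajectories share the path to $s_*$, so Fact 1 gives tightness.

In the other cases, we find a reward $H\notin\mathcal N$ and a nonempty open set $\mathcal U$ such that each $R\in\mathcal U$ has $R+\varepsilon H\in\mathcal C(R)$ for small $\varepsilon>0$. This is enough. Tightness at such an $R$ would give $\varepsilon H-(c-1)R\in\mathcal N$ for some $c$, necessarily with $c\ne1$. Then $R$ would lie in $\mathbb RH+\mathcal N$, which is a proper subspace.

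If there are several initial states, let $\mathcal U$ consist of the rewards for which the convex hulls of the sets $G(\Xi_s)$, over initial $s$, are pairwise disjoint. This set is open. It contains any shaping term whose potential takes distinct values on the initial states. Let $H$ be the shaping term whose potential is the indicator of one non-terminal initial state. Then $H\notin\mathcal N$. Adding a small multiple of $H$ shifts the returns from that state without changing the order.

If there is one initial state and $C$ has $\gamma\rho<1$, let $M$ be its matrix of transition counts. Put $v=\sum_{t\ge0}(\gamma M)^t\mathbf 1$, so that $v=\mathbf 1+\gamma Mv$. Set $v_s=0$ outside $C$, and give reward zero to all transitions from states outside $C$. At each $s\in C$, the intervals $\gamma[0,v_{s'}]$, one for each transition $e$ from $s$ to some $s'$, have total length $v_s-1$. We can thus choose the rewards so that the translates $R(e)+\gamma[0,v_{s'}]$ are disjoint subsets of $[0,v_s]$.

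It follows that $G(\Xi_s)\subseteq[0,v_s]$ for every $s$ reachable from $s_*$, and that all depth-one forks at states of $C$ are separated. Let $\mathcal U$ be the open set of rewards with this last property, and let $H$ be the indicator of one transition leaving $s_*$. Some initial trajectory uses this transition and another never does, so $H\notin\mathcal N$. Adding a small multiple of $H$ keeps the forks at states of $C$ separated in the same direction. Every other fork starts downstream of $C$ and is unaffected. Lemma B.1 gives $R+\varepsilon H\in\mathcal C(R)$. ∎
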